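\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\alph*),nosep}

\title{Local Minima of Harmonic Map Regression:\\
A Topological Dichotomy on Compact Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

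\begin{abstract}
Harmonic map regression fits a manifold-valued curve by minimizing a nonconvex objective, the empirical Fr\'echet risk plus the Dirichlet energy. Its statistical theory concerns the global minimizer, whereas descent algorithms find local ones. We show that on a compact symmetric space the fundamental group decides whether the two can differ. Suppose that the predictor is scalar, the bandwidth is small, the design is dense at that scale, and nearby responses lie within a small fixed distance of each other. If the target is simply connected, the objective has exactly one local minimizer, and gradient descent with a small step reaches it from almost every starting point. If the target is not simply connected, uniqueness fails, and even constant data can produce $\exp(cn^{1/3}/\log n)$ local minimizers at the usual tuning. The proof rests on a Liouville theorem for stable trajectories in the squared-distance potential. On spheres we go beyond small noise. For noise within an explicit radius, all local minimizers satisfy a nonasymptotic oracle inequality, on an interval for $S^2$ and on every design graph for $S^d$, $d\ge3$. With a scalar predictor of positive continuous density and von Mises--Fisher noise of any positive concentration on $S^d$, $d\ge2$, all local minimizers estimate an $H^1$ regression curve at the rate $n^{-2/3}$.
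\end{abstract}

\section{Introduction}

A smoothing spline with real responses minimizes a strictly convex quadratic. The curve returned by an algorithm is therefore the curve described by the theory, and it inherits the optimal rates of convergence (Stone, 1982; Wahba, 1990).

Directions, shapes and rotations take values in a compact Riemannian manifold $M$. For such responses X.~Chen (2026) studies \emph{harmonic map regression}, which penalizes the empirical Fr\'echet risk by the Dirichlet energy. That paper shows that the estimator is the geodesic interpolant of a global minimizer of
\begin{equation}\label{eq:Phi}
\Phi(f)=\frac1n\sum_{i=1}^n d_M^2(Y_i,f_i)
+\lambda\sum_i\frac{d_M^2(f_i,f_{i+1})}{t_{i+1}-t_i},
\qquad f\in M^n,
\end{equation}
and develops its rate $n^{-2/3}$ and its recovery of homotopy classes. The reduction to \eqref{eq:Phi} leaves a computational gap. The function $\Phi$ is nonconvex, it is singular on cut loci, and its dimension grows with $n$. It is minimized by a descent method, and nothing proved about the global minimizer need apply to the point where such a method stops.

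Several lines of work bear on this question. Loh and Wainwright (2015) and Mei, Bai and Montanari (2018) give statistical guarantees for local optima of nonconvex risks in Euclidean space. On manifolds, Afsari, Tron and Vidal (2013) analyze gradient descent for a single Fr\'echet mean started in a convex ball, and Zhou and Uribe (2026) study a proximal method for the one-point problems of Fr\'echet regression. The closest global results concern synchronization. Markdahl, Thunberg and Gon\c{c}alves (2018) prove almost global consensus on $S^d$ for $d\ge2$, Markdahl (2021) shows that a nontrivial fundamental group obstructs it, and McRae and Boumal (2024) prove benign landscapes with noisy edge measurements. The positive results parallel Leung's (1982) theorem that stable harmonic maps from a closed manifold into $S^d$, $d\ge3$, are constant. None of these objectives has a data term at the vertices. In regression that term stabilizes a nonconstant curve, and one must show that it stabilizes no other.

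In this paper we determine the compact symmetric spaces on which, for small noise, \eqref{eq:Phi} is free of spurious local minima. To our knowledge this question was open even for $S^2$. There are four groups of results.

\emph{Uniqueness on simply connected targets.}
Let $M$ be a simply connected compact symmetric space. If $\lambda$ is small, the design is dense at scale $\sqrt\lambda$, and responses at that scale differ by less than a constant, then $\Phi$ has exactly one local minimizer on all of $M^n$ (Theorem~\ref{thm:main}). The constant does not depend on $n$. Gradient descent with a small step then computes the estimator from almost every initial point (Theorem~\ref{thm:gd}). This covers the spheres $S^d$ with $d\ge2$, the planar shape spaces $\mathbb{CP}^k$, complex Grassmannians, the groups $SU(k)$, and their products.

\emph{Topological obstruction.}
The same statement is false on every compact target with $\pi_1(M)\ne0$ (Theorem~\ref{thm:bad}). On a periodic domain this follows from the homotopy classes. On an interval there are no such classes, but an equispaced design can pin many windings in place. Thus $S^3$ and $SO(3)$, which are locally isometric, fall on opposite sides. Among compact symmetric spaces, the targets on which topological recovery of curves has content are exactly those on which uniqueness fails.

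\emph{An oracle inequality for all local minimizers.}
On $S^d$, for noise within an explicit radius, we bound the risk of the worst local minimizer for every $n$ and $\lambda$ (Theorem~\ref{thm:oracle}). For an interval the radius is $52.7^\circ$ on $S^2$ and tends to $90^\circ$ as $d$ grows. For $d\ge3$ and a smaller radius, the bound holds on every weighted graph, and hence for multivariate predictors.

\emph{Noise of any size.}
On $S^d$, $d\ge2$, consider a scalar predictor with positive continuous density and an $H^1$ regression curve. If the noise has a continuous, isotropic, unimodal density, then all local minimizers attain the rate $n^{-2/3}$, however close that fixed density is to uniform (Theorem~\ref{thm:iso}).

Sections~\ref{sec:prelim} and~\ref{sec:model} give the geometry and the model. Section~\ref{sec:dich} states the dichotomy, Section~\ref{sec:sphere} treats spheres, and Section~\ref{sec:disc} lists what remains open. The proofs are in the Appendix.

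\section{Geometric and statistical preliminaries}\label{sec:prelim}

Throughout, $(M,g)$ is a compact connected Riemannian manifold without boundary, of dimension $d\ge1$, isometrically embedded in $\bR^D$. Its convexity radius is taken to be $\rho_M=\min\{\inj(M)/2,\pi/(2\sqrt{\kappa_+})\}$, where $\kappa_+$ is the positive part of the largest sectional curvature. We write $\nabla_t$ for covariant differentiation along a curve, $\Delta=\tr\Hess$, and $R(V,W)$ for the curvature operator, with $\ip{R(V,W)W}{V}\ge0$ on spheres. The letters $c,C$ denote positive constants that may change from line to line.

Let $\cC\subset M\times M$ be the closed set of pairs in which each point is a cut point of the other, and put
\[
U_z(y)=\tfrac12d_M^2(y,z).
\]
Off $\cC$ this function is smooth and $\nabla U_z(y)=-\log_yz$. For each $r<\rho_M$ there is $c>0$ with $\Hess U_z\ge c\,g$ on the ball of radius $r$ about $z$.

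A simply connected compact symmetric space has nonnegative sectional curvature and $\Ric\ge c\,g$ (Helgason, 1978). On such a space the cut point along every geodesic is the first conjugate point (Crittenden, 1962). The next lemma is a quantitative form of that fact.

\begin{lemma}[Squared distance]\label{lem:hess}
Let $M$ be a simply connected compact symmetric space and $(y,z)\notin\cC$. Let $E_x\subset T_yM$ be the eigenspace of $R(\cdot,\nabla U_z)\nabla U_z$ with eigenvalue $x^2$, $x\ge0$.
\begin{enumerate}
\item Only values $x<\pi$ occur, and $\Hess U_z$ acts on $E_x$ as $x\cot x$, read as $1$ at $x=0$. In particular $\Hess U_z\le g$.
\item The orbit of $y$ under the isometries fixing $z$ has tangent space $\bigoplus_{x>0}E_x$.
\item $\Delta U_z(y)\le C-c/\dist((y,z),\cC)$, with $c,C$ depending only on $M$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:hess}.\end{proof}

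\section{The harmonic map regression model}\label{sec:model}

\subsection{Assumptions}

The predictor domain $\cX$ is $[0,1]$ or $\bR/\bZ$. The design points are distinct and listed in increasing order. On $\bR/\bZ$ the second sum in \eqref{eq:Phi} is cyclic. The bandwidth is $h=\sqrt\lambda$. Several of our results are deterministic. The others use some of the following conditions.

\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \emph{Design.} Before ordering, the pairs $(t_i,Y_i)$ are i.i.d., and $t$ has a density $p$ with $0<c_p\le p\le C_p$.
\item \emph{Regularity.} The conditional Fr\'echet mean $m$ belongs to $H^1(\cX,M)$.
\item \emph{Tuning.} $\lambda\asymp n^{-2/3}$.
\item \emph{Concentration.} $d_M(Y,m(t))\le r_0<\rho_M$ almost surely.
\end{enumerate}

\subsection{Stable points}

Call $f\in M^n$ \emph{regular} if none of the pairs appearing in $\Phi(f)$ lies in $\cC$. Call it \emph{stable} if it is regular, $\nabla\Phi(f)=0$ and $\Hess\Phi(f)\ge0$. We identify a regular $f$ with its piecewise geodesic interpolant $F$. On $[0,1]$ the interpolant is constant before $t_1$ and after $t_n$.

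\begin{lemma}[First and second variation]\label{lem:var}
\leavevmode
\begin{enumerate}
\item On a simply connected compact symmetric space, every local minimizer of $\Phi$ is stable.
\item For every $H^1$ vector field $V$ along $F$, a regular critical point satisfies \eqref{eq:EL} and a stable point also satisfies \eqref{eq:ST}:
\begin{gather}
\lambda\int\ip{\nabla_tV}{F'}+\frac1n\sum_i\ip{\nabla U_{Y_i}(f_i)}{V(t_i)}=0,\label{eq:EL}\\
\lambda\int\bigl(|\nabla_tV|^2-\ip{R(V,F')F'}{V}\bigr)
+\frac1n\sum_i\Hess U_{Y_i}(V(t_i),V(t_i))\ge0.\label{eq:ST}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:var}.\end{proof}

Part (a) is a relative of the theorem of Le and Barden (2014) that the cut locus of a Fr\'echet mean carries no mass.

\section{Topological dichotomy}\label{sec:dich}

\subsection{Simply connected targets}

The main theorem involves only the observed data.

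\begin{theorem}[No spurious local minima]\label{thm:main}
Let $M$ be a simply connected compact symmetric space, and let $0<c_0\le C_0$ and $\varepsilon>0$. There is $\delta=\delta(M,c_0,C_0,\varepsilon)>0$ with the following property. Suppose that $h\le\delta$ and that
\begin{enumerate}[label=(\roman*)]
\item every interval of length $\delta h$ in $\cX$ contains between $c_0n\delta h$ and $C_0n\delta h$ design points;
\item $d_M(Y_i,Y_j)\le\delta$ whenever $t_i$ and $t_j$ are within distance $h$.
\end{enumerate}
Then $\Phi$ has exactly one stable point $F$. It is the global minimizer and the only local minimizer, and $d_M(F(t),Y_i)\le\varepsilon$ whenever $t$ and $t_i$ are within distance $h$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Uniqueness near the data comes from convexity. The difficulty is to exclude stable curves that travel far from the data, since their objective values cannot be compared with that of any competitor. We magnify such a curve by the factor $1/h$ and classify the limits.

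Let $U$ be a function on $M$, and let $a$ be a measurable function on $\bR$ lying between two positive constants. An \emph{entire stable trajectory} of $(a,U)$ is a Lipschitz curve $F\colon\bR\to M$, contained in an open set where $U$ is $C^2$, such that $\nabla_tF'=a\nabla U(F)$ and
\begin{equation}\label{eq:I}
I(V,V):=\int_\bR\bigl(|\nabla_tV|^2-\ip{R(V,F')F'}{V}+a\Hess U(V,V)\bigr)\ge0
\end{equation}
for all compactly supported $H^1$ fields $V$. For constant $a$ these are the stable one-dimensional harmonic maps with potential, in the terminology of Fardoun and Ratto (1997). Q.~Chen (2000) studies the stability of such maps on spheres.

\begin{theorem}[Liouville theorem]\label{thm:liouville}
Let $M$ be a simply connected compact symmetric space and $o\in M$. The only entire stable trajectory of $(a,U_o)$ that avoids the cut locus of $o$ is $F\equiv o$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:liouville}.\end{proof}

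Simple connectivity is what keeps the limit off the cut locus. The singularity in Lemma~\ref{lem:hess}(c) is not integrable along a Lipschitz curve, so any curve that comes close to the cut locus is unstable. On a torus or on $SO(3)$ there is no such singularity.

\subsection{Algorithmic and statistical consequences}

\begin{theorem}[Gradient descent]\label{thm:gd}
Let $M$ be a simply connected compact symmetric space. For any data and $\lambda>0$ there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$ and almost every $f^0\in M^n$, the iterates $f^{k+1}=\exp_{f^k}(-\eta\nabla\Phi(f^k))$ are regular and converge to a stable point.
\end{theorem}
\begin{proof}See Appendix~\ref{app:gd}.\end{proof}

\begin{corollary}[Computation at the optimal rate]\label{cor:rate}
Let $M$ be a simply connected compact symmetric space. There is $r_*=r_*(M,c_p,C_p)>0$ such that the following holds under \textup{(A1)--(A4)} with $r_0\le r_*$. With probability tending to one, $\Phi$ has a single local minimizer $\hat F_n$, and the iteration of Theorem~\ref{thm:gd} converges to it from almost every initial point. Moreover $\int d_M^2(\hat F_n,m)=O_P(n^{-2/3})$.
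\end{corollary}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

\subsection{Targets with nontrivial fundamental group}

The converse needs no symmetry.

\begin{theorem}[Topological obstruction]\label{thm:bad}
Let $\pi_1(M)\ne0$ and assume \textup{(A3)}.
\begin{enumerate}
\item \textbf{(Circle.)} Let $\cX=\bR/\bZ$, assume \textup{(A1)}, and fix a free homotopy class of loops in $M$. With probability tending to one, $\Phi$ has a local minimizer whose interpolant lies in that class, whatever the responses.
\item \textbf{(Interval.)} Let $\cX=[0,1]$, $t_i=(i-\frac12)/n$ and $Y_1=\dots=Y_n=o$. For large $n$, $\Phi$ has at least $\exp(cn^{1/3}/\log n)$ local minimizers. One of them has $n^{-1}\sum_id_M^2(f_i,o)\ge c/\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:bad}.\end{proof}

Part (a) is the obstruction of Markdahl (2021) in the presence of a data term. Part (b) uses the lattice pinning familiar from Aubry's work on the Frenkel--Kontorova chain with a piecewise parabolic potential. For every fixed $\delta$, constant responses on these designs satisfy the hypotheses of Theorem~\ref{thm:main} for large $n$, with high probability in (a). Hence, on either domain, \emph{Theorem~\ref{thm:main} holds for a compact symmetric space if and only if that space is simply connected.}

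\section{Oracle inequality and large noise on spheres}\label{sec:sphere}

In this section $M$ is the unit sphere $S^d\subset\bR^{d+1}$ and $d\ge2$.

\subsection{Oracle inequality}

Consider a graph on $\{1,\dots,n\}$ with weights $w_{ij}\ge0$ and Laplacian $L$, and let
\[
\Phi(f)=\frac1n\sum_id_M^2(Y_i,f_i)+\lambda J(f),\qquad
J(f)=\sum_{i<j}w_{ij}d_M^2(f_i,f_j).
\]
The objective \eqref{eq:Phi} on $[0,1]$ corresponds to a path. Stable points are defined as before, and Lemma~\ref{lem:var} holds with one geodesic for each edge.

\begin{theorem}[Oracle inequality for all stable points]\label{thm:oracle}
Put $\kappa=d-1$ if the graph has no cycles. Otherwise assume $d\ge3$ and put $\kappa=d-2$. Let $Y_1,\dots,Y_n$ be independent with Fr\'echet means $m_i$ and $\bE d_M^2(Y_i,m_i)\le\sigma^2$, and suppose that almost surely
\begin{equation}\label{eq:radius}
d_M(Y_i,m_i)\le r_0<\pi\Bigl(1-\tfrac12\sqrt{d/\kappa}\Bigr).
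\end{equation}
There is $C=C(d,r_0)$ such that, for every $n$ and $\lambda>0$,
\[
\bE\sup_{f\ \mathrm{stable}}\Bigl\{\frac1n\sum_id_M^2(f_i,m_i)+\lambda J(f)\Bigr\}
\le C\Bigl\{\lambda J(m)+\frac{\sigma^2}{n}\tr(\mathrm{Id}+n\lambda L)^{-1}\Bigr\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:oracle}.\end{proof}

\begin{corollary}[Explicit noise radius]\label{cor:sphere}
For $M=S^d$ and $\cX=[0,1]$, the conclusions of Corollary~\ref{cor:rate} hold under \textup{(A1)--(A4)} whenever $r_0<r_d:=\pi\bigl(1-\frac12\sqrt{d/(d-1)}\bigr)$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:sphere}.\end{proof}

\begin{remark}[A restriction on the radius is necessary]
Let $r_d^+\in(0,\pi/2)$ solve $\tan r=(d-1)(\pi-r)$. Take the $Y_i$ uniform on the points at distance $r_0\in(r_d^+,\pi/2)$ from $o$. At $-o$ the function $\bE U_Y$ has zero gradient and Hessian $d^{-1}\{1-(d-1)(\pi-r_0)\cot r_0\}g>0$. With probability tending to one, the empirical Fr\'echet function is then smaller at $-o$ than on the boundary of a small closed ball $B$ about $-o$. On a connected graph with large $\lambda$, a minimizer of $\Phi$ over $B^n$ is nearly constant and therefore interior. So Theorem~\ref{thm:oracle} fails beyond $r_d^+$. On $S^2$ we have $r_2\approx52.7^\circ$ and $r_2^+\approx63.8^\circ$. Both $\pi/2-r_d$ and $\pi/2-r_d^+$ are of order $1/d$.
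\end{remark}

\begin{remark}[Multivariate predictors]
Take $d\ge3$, the nearest-neighbor grid in $[0,1]^k$ with $w_{ij}=n^{2/k-1}$, and a Lipschitz $m$. Then $J(m)\le C$, and the eigenvalues of $nL$ are comparable to $|j|^2$, $j\in\{0,\dots,n^{1/k}-1\}^k$. With the best $\lambda$ the bound is of order $(\log n/n)^{1/2}$ for $k=2$ and $n^{-1/k}$ for $k\ge3$. The first is within $\sqrt{\log n}$ of Stone's rate. The second is slower than Stone's rate, but it shows that every local minimizer is consistent.
\end{remark}

\subsection{Isotropic noise}

For the standard noise models of directional statistics no radius is needed.

\begin{theorem}[Noise of any size]\label{thm:iso}
Let $M=S^d$, $d\ge2$, and assume \textup{(A1)--(A3)} with $p$ continuous. Suppose that $Y$ given $t$ has density $q(d_M(\cdot,m(t)))$, where $q$ is continuous, nonincreasing and nonconstant. Then the stable points of \eqref{eq:Phi} satisfy
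\[
\sup_{F\ \mathrm{stable}}\ \sup_td_M(F(t),m(t))=o_P(1),\qquad
\sup_{F\ \mathrm{stable}}\int d_M^2(F,m)=O_P(n^{-2/3}).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:iso}.\end{proof}

\section{Discussion}\label{sec:disc}

The barriers that separate homotopy classes also trap descent methods. On compact symmetric spaces with small noise and a scalar predictor, a nontrivial fundamental group is the only possible source of such traps. When it is trivial, guarantees for the global minimizer apply to the computed curve, and no pilot estimate is needed.

Several questions remain open. First, the constant $\delta$ of Theorem~\ref{thm:main} comes from a compactness argument, and we have explicit radii only for spheres. Second, Theorem~\ref{thm:gd} does not bound the number of iterations. Third, Theorem~\ref{thm:iso} shows that all local minimizers are accurate, but not that there is only one. Finally, for multivariate predictors we treat only $S^d$ with $d\ge3$. We expect $\pi_2(M)$ to matter there as well as $\pi_1(M)$.

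\appendix
\part*{Supplementary Material}

\section{Proofs for Sections 2--3 (Preliminaries)}

\subsection{Proof of Lemma~\ref{lem:hess} (Squared distance)}\label{app:hess}

Let $v=\log_zy$. The curvature tensor is parallel, so parallel transport identifies $E_x$ with an eigenspace of $R(\cdot,v)v$. The Jacobi fields along $s\mapsto\exp_z(sv)$ that vanish at $s=0$ are $\sin(xs)$ times a parallel field on $E_x$, and $s$ times a parallel field on $E_0$. This gives (a). It also shows that the differential of $\exp_z$ at $v$ acts on $E_x$ as $\sin x/x$.

Let $\mathfrak k$ be the isotropy algebra at $z$. We have $R(\cdot,v)v=-(\operatorname{ad}v)^2$, so $E_0$ is the orthogonal complement of $[\mathfrak k,v]$, the tangent space to the orbit of $v$. Since $\exp_z$ is equivariant, (b) follows.

Let $\bar x(y,z)$ be the largest $x$. It equals $N(v)$, where $N(v)$ is the operator norm of $\operatorname{ad}v$ on $T_zM$. The function $N$ is Lipschitz and invariant under the isotropy group. Where it is differentiable, its gradient therefore lies in $E_0$, on which the differential of $\exp_z$ is an isometry. Thus $\bar x(\cdot,z)$ is locally Lipschitz off the cut locus, with a uniformly bounded gradient. By Crittenden's theorem it extends continuously to the cut locus with the value $\pi$, and the extension is Lipschitz. As $\bar x$ is symmetric in its arguments, $\pi-\bar x(y,z)\le C\dist((y,z),\cC)$. Now (c) follows from
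\[
\Delta U_z\le d-1+\bar x\cot\bar x\le C-c/(\pi-\bar x).\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:var} (First and second variation)}\label{app:var}

(a) As a function of $f_i$ alone, $\Phi$ is a constant plus a positive combination of functions $U_z$. Suppose that $(f_i,z)\in\cC$ for some of these $z$. For each such $z$, let $z_\tau$ be the point at fraction $\tau\in(0,1)$ along a minimizing geodesic from $z$ to $f_i$. Then
\[
U_z(y)\le\tau^{-1}U_z(z_\tau)+(1-\tau)^{-1}U_{z_\tau}(y),
\]
with equality at $y=f_i$. The right side is smooth near $f_i$. By Lemma~\ref{lem:hess}(c) its Laplacian at $f_i$ tends to $-\infty$ as $\tau\to0$. For small $\tau$ we obtain a smooth majorant of $\Phi$ in the variable $f_i$ that touches it at $f_i$ and has negative Laplacian there. This is impossible at a local minimizer. So local minimizers are regular, and hence stable.

(b) The function $s\mapsto n^{-1}\sum_id_M^2(Y_i,F_s(t_i))+\lambda\int|F_s'|^2$, with $F_s=\exp_F(sV)$, dominates $\Phi((F_s(t_i))_i)$ and agrees with it at $s=0$. Compare the first two derivatives at $s=0$.\qed

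\section{Proofs for Section 4 (Topological dichotomy)}

\subsection{Proof of Theorem~\ref{thm:liouville} (Liouville theorem)}\label{app:liouville}

Let $K$ be the group of isometries fixing $o$, with Lie algebra $\mathfrak k$, and let $X_\xi$ be the Killing field of $\xi\in\mathfrak k$. Write $W^\top$ for the projection of a tangent vector onto the tangent space of the $K$-orbit. The next lemma uses the symmetry to strengthen \eqref{eq:I}. Parts (a) and (c) are versions of facts known from the theory of Green bundles (Contreras and Iturriaga, 1999), and (b) is a form of Routh reduction.

\begin{lemma}\label{lem:routh}
Let $F$ be an entire stable trajectory of $(a,U)$, where $U$ is $K$-invariant.
\begin{enumerate}
\item $\ip{F'}{[X_\xi,X_\zeta]}=0$ for all $\xi,\zeta\in\mathfrak k$.
\item If $G$ is $K$-invariant and smooth near $F(\bR)$, and $\psi\in C_c^\infty(\bR)$, then
\[
I(\psi\nabla G,\psi\nabla G)\ge4\int\psi^2\,|(\nabla_{F'}\nabla G)^\top|^2.
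\]
\item A bounded solution of the Jacobi equation $\nabla_t^2W+R(W,F')F'=a\nabla_W\nabla U$ that vanishes at one point vanishes identically.
\end{enumerate}
\end{lemma}

\begin{proof}
The group $K$ maps solutions to solutions, so each $X_\xi\circ F$ solves the Jacobi equation. Let $b\colon\bR\to\mathfrak k$ be Lipschitz with compact support, and put $W(t)=X_{b(t)}(F(t))$. Expanding $b$ in a basis and integrating by parts gives
\begin{equation}\label{eq:IW}
I(V,W)=\int\bigl(\ip{\nabla_tV}{X_{b'}}-\ip{V}{\nabla_{F'}X_{b'}}\bigr),\qquad
I(W,W)=\int\bigl(|X_{b'}|^2+\Omega(b,b')\bigr).
\end{equation}
Here
\[
\Omega(\xi,\zeta)=\ip{\nabla_{F'}X_\xi}{X_\zeta}-\ip{X_\xi}{\nabla_{F'}X_\zeta}=\ip{F'}{[X_\xi,X_\zeta]}
\]
is the Wronskian of two Jacobi fields, so it does not depend on $t$.

(a) Take $b=\psi\,(\xi\cos\epsilon t+\zeta\sin\epsilon t)$. Killing fields on $M$ are bounded, so
\[
0\le I(W,W)\le C\int\psi'^2+\bigl(C\epsilon^2+\epsilon\,\Omega(\xi,\zeta)\bigr)\int\psi^2.
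\]
If $\Omega(\xi,\zeta)\ne0$, a small $\epsilon$ of the opposite sign and a widely spread $\psi$ make the right side negative. Hence $\Omega=0$.

(b) Let $V=\psi\nabla G$. Differentiating $\ip{\nabla G}{X_\xi}=0$ along $F$ shows that the first integrand in \eqref{eq:IW} is $2\psi\ip{\nabla_{F'}\nabla G}{X_{b'}}$. Let $\xi(t)$ be continuous with compact support. Take $b=\int_{-\infty}^t\xi$ until the supports of $\xi$ and $\psi$ have been passed, and then bring $b$ to zero linearly over an interval of length $T$. Because $\Omega=0$, this last interval contributes $O(1/T)$ to $I(V+W,V+W)$. Letting $T\to\infty$ gives
\[
0\le I(V,V)+\int\bigl(4\psi\ip{\nabla_{F'}\nabla G}{X_\xi}+|X_\xi|^2\bigr).
\]
Let $P_t$ be the linear map $\xi\mapsto X_\xi(F(t))$, and choose $\xi=-2\psi(P_t^*P_t+\epsilon)^{-1}P_t^*\nabla_{F'}\nabla G$. As $\epsilon\downarrow0$, $X_\xi$ converges boundedly to $-2\psi(\nabla_{F'}\nabla G)^\top$. This proves (b).

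(c) Let $W(t_0)=0$, fix a compactly supported field $V$, and let $\psi=1$ on its support. The field $\tilde W=\mathbf 1_{t\ge t_0}\psi W$ satisfies $I(\tilde W,\tilde W)=\int_{t_0}^\infty\psi'^2|W|^2$ and $I(V,\tilde W)=-\ip{V(t_0)}{\nabla_tW(t_0)}$. The first quantity can be made arbitrarily small. By the Cauchy--Schwarz inequality for $I$, the second is zero. So $\nabla_tW(t_0)=0$ and $W\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:liouville}]
Write $U=U_o$ and let $A$ be its Hessian operator, so that $A\nabla U=\nabla U$. Then
\begin{align*}
I(\psi\nabla U,\psi\nabla U)=\int\Bigl\{&\psi'^2|\nabla U|^2+2\psi\psi'\ip{F'}{\nabla U}\\
&+\psi^2\bigl(|AF'|^2-\ip{R(F',\nabla U)\nabla U}{F'}+a|\nabla U|^2\bigr)\Bigr\}.
\end{align*}
Testing the equation of motion with $\psi^2\nabla U$ gives
\[
0=\int\Bigl\{2\psi\psi'\ip{F'}{\nabla U}+\psi^2\bigl(\ip{AF'}{F'}+a|\nabla U|^2\bigr)\Bigr\}.
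\]
Subtract the second identity from the first, and apply Lemma~\ref{lem:routh}(b) with $G=U$. Let $F'_x$ be the component of $F'$ in $E_x$. By Lemma~\ref{lem:hess}(a) and (b), the terms with $x=0$ cancel and
\[
\int\psi^2\sum_{x>0}\bigl(3x^2\cot^2x+x\cot x+x^2\bigr)|F'_x|^2\le\diam(M)^2\int\psi'^2.
\]
The coefficient on the left is positive on $(0,\pi)$. This is clear for $x\le\pi/2$, and for larger $x$ it follows from $3s^2+s\ge-1/12$. Take $\psi(t)=\psi_0(t/T)$ with $\psi_0=1$ near $0$, and let $T\to\infty$. We find that $F'\in E_0$ almost everywhere. Consequently
\[
(U\circ F)''=\ip{AF'}{F'}+a|\nabla U|^2=|F'|^2+a|\nabla U|^2.
\]
A bounded convex function on $\bR$ is constant. Hence $\nabla U(F)=0$, that is, $F\equiv o$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (No spurious local minima)}\label{app:main}

Extend the data and a stable $F$ to $\bR$, periodically if $\cX=\bR/\bZ$ and by repeated reflection if $\cX=[0,1]$. Relations \eqref{eq:EL} and \eqref{eq:ST} persist for fields supported in an interval of length less than one. In the reflected case this is because they hold on each copy of $[0,1]$ without boundary conditions. The \emph{blow-up} at $s\in\cX$ consists of the curve $t\mapsto F(s+ht)$ and the measure
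\[
\nu=\frac1{nh}\sum_i\delta_{((t_i-s)/h,\,Y_i)}\quad\text{on }\bR\times M.
\]
It satisfies \eqref{eq:EL} and \eqref{eq:ST} with $\lambda=1$ and with $n^{-1}\sum_i$ replaced by integration against $\nu$.

\begin{lemma}[Blow-up limits]\label{lem:blow}
Let $M$ be a simply connected compact symmetric space, and let $(F_k,\nu_k)$ be blow-ups of stable points with $h_k\to0$. Suppose that $\nu_k$ converges vaguely to $\nu=a(t)\,dt\otimes Q$, where $a$ lies between two positive constants. Suppose also that $Q=\delta_o$, or that $M=S^d$ and $Q$ has a continuous density. Put $U=\int U_z\,dQ(z)$. Then a subsequence of $F_k$ converges, locally uniformly and in $H^1_{\mathrm{loc}}$, to an entire stable trajectory of $(a,U)$. If $Q=\delta_o$, the limit avoids the cut locus of $o$.
\end{lemma}

\begin{proof}
As in the proof of Myers' theorem, sum \eqref{eq:ST} over $V=\psi e_j$, where $e_1,\dots,e_d$ is a parallel orthonormal frame. With $\Ric\ge c\,g$ and Lemma~\ref{lem:hess}(c), this gives
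\begin{equation}\label{eq:trace}
\int\psi^2|F_k'|^2+\int\frac{\psi^2(t)\,d\nu_k(t,z)}{\dist((F_k(t),z),\cC)}
\le C\int\psi'^2+C\int\psi^2\,d\nu_k.
\end{equation}
So on each unit interval $B$ we have $\int_B|F_k'|^2\le C$ for large $k$, with $C$ independent of $B$. By \eqref{eq:EL} the jumps of $F_k'$ in $B$ have total size at most $\diam(M)\,\nu_k(B\times M)\le C$. Between jumps $F_k$ is a geodesic. Hence $F_k'$ is bounded on $B$ and has bounded variation there as a map into $\bR^D$. By Helly's theorem, along a subsequence $F_k\to F$ locally uniformly and $F_k'\to F'$ almost everywhere and locally boundedly. The limit is Lipschitz on $\bR$.

The closed set $\Sigma=\{(t,z):(F(t),z)\in\cC\}$ is $\nu$-null. This is immediate when $Q$ has a density. When $Q=\delta_o$, lower semicontinuity in \eqref{eq:trace} shows that $1/\dist((F(t),o),\cC)$ is locally integrable. The reciprocal of a Lipschitz function is not integrable near a zero, so $F$ never meets the cut locus of $o$.

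On the sphere, $\nabla U_z$ is bounded and has a single singular point, near which $\Hess U_z=O(1/d_M(\cdot,-z))$. As $d\ge2$, we have $U_z\in W^{2,1}$. So for a continuous density the convolution $U$ is $C^2$, and its first two derivatives are the $Q$-integrals of those of $U_z$.

Now test with the projection of a fixed $W\in C_c^\infty(\bR,\bR^D)$ onto $T_{F_k}M$. The $dt$-integrals converge. The $\nu_k$-integrands converge locally uniformly off $\Sigma$. They are bounded in \eqref{eq:EL} and bounded above in \eqref{eq:ST}. Both relations therefore pass to the limit, and they extend to all compactly supported $H^1$ fields by density.
\end{proof}

\begin{lemma}[Local uniqueness]\label{lem:unique}
Let $r<\rho_M$ and $c_1>0$. There is $\epsilon=\epsilon(M,r,c_1)>0$ with the following property. Suppose that $\cX$ is partitioned into intervals $B$ with lengths in $[h,2h]$, each containing at least $c_1nh$ design points. Let $F,G$ be regular critical points with
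\[
\max_id_M(F(t_i),Y_i)\le r,\qquad\sup_td_M(F,G)\le\epsilon,\qquad
\max_B\ h\int_B(|F'|^2+|G'|^2)\le\epsilon.
\]
Then $F=G$.
\end{lemma}

\begin{proof}
Put $v=d_M(F,G)$ and $F_s=\exp_F(s\log_FG)$, and let $\Psi(s)=n^{-1}\sum_iU_{Y_i}(F_s(t_i))+\frac\lambda2\int|F_s'|^2$. For small $\epsilon$ we have $|F_s'|\le C(|F'|+|G'|)$, and the second variation formula gives
\[
\Psi''(s)\ge\frac cn\sum_iv(t_i)^2+\lambda\int v'^2-C\lambda\int v^2(|F'|^2+|G'|^2).
\]
On each $B$ we have $h\sup_Bv^2\le C\{n^{-1}\sum_{t_i\in B}v(t_i)^2+\lambda\int_Bv'^2\}$. The last term is thus at most $C\epsilon$ times the sum of the first two. Unless $v\equiv0$, $\Psi$ is strictly convex on $[0,1]$. But $\Psi'(0)=\Psi'(1)=0$ by \eqref{eq:EL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon\in(0,\varepsilon]$. We claim that for all sufficiently small $\delta$, every stable $F$ and every $s\in\cX$ satisfy
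\[
h\int_{|t-s|\le h}|F'|^2\le\epsilon,\qquad d_M(F(s),Y_i)\le\epsilon\quad\text{whenever }|t_i-s|\le h.
\]
Otherwise take counterexamples with $\delta_k\to0$ and blow up at the offending points. By (i), along a subsequence the time marginals of $\nu_k$ converge to $a(t)\,dt$ with $c_0\le a\le C_0$. By (i) and (ii), the responses in any fixed bounded window have diameter $O(\delta_k)$. Along a further subsequence they converge to a single point $o$. Lemma~\ref{lem:blow} and Theorem~\ref{thm:liouville} show that the blow-ups converge to the constant $o$, locally uniformly and in $H^1_{\mathrm{loc}}$. This contradiction proves the claim.

For small $\epsilon$, the claim and Lemma~\ref{lem:unique} show that there is at most one stable point. A global minimizer exists by compactness, and all local minimizers are stable by Lemma~\ref{lem:var}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd} (Gradient descent)}\label{app:gd}

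The non-regular points form a closed null set $\Sigma\subset M^n$. Off $\Sigma$ put $T(f)=\exp_f(-\eta\nabla\Phi(f))$. Squared distance on a compact manifold is Lipschitz and semiconcave, and hence so is $\Phi$. For small $\eta$ this has three consequences.

First, $\Phi(Tf)\le\Phi(f)-\frac\eta2|\nabla\Phi(f)|^2$. Second, $T$ is injective. Indeed, any preimage of $y$ is a critical point of $\frac12d_{M^n}^2(\cdot,y)-\eta\Phi$ in a ball of radius $O(\eta)$ about $y$, where this function is strictly convex. Third, differentiating $-\log_f(Tf)=\eta\nabla\Phi(f)$ gives
\[
DT=D\exp_f\circ\bigl(\Hess\tfrac12d_{M^n}^2(\cdot,Tf)-\eta\Hess\Phi\bigr).
\]
The first factor is close to an isometry, and the second is at least $\frac12\mathrm{Id}$. So $T$ is a local diffeomorphism and preimages of null sets are null. In particular almost every orbit stays regular.

Along such an orbit let $e_k=\Phi(f^k)-\lim_j\Phi(f^j)$. If some $e_k$ vanishes, the orbit is stationary from then on. Otherwise we use that $\Phi$ is subanalytic, since $d_M(y,z)=\min\{|v|:\exp_yv=z\}$ and the metric is analytic. The {\L}ojasiewicz inequality for differentiable subanalytic functions on bounded open sets (see Kurdyka, 1998) gives $|\nabla\Phi(f^k)|\ge ce_k^\alpha$ for large $k$, with $\alpha\in[0,1)$. Together with the descent inequality this yields $e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\ge c\eta|\nabla\Phi(f^k)|$. So the orbit has finite length and converges.

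By Lemma~\ref{lem:hess}(c), $\Delta\Phi(f)\to-\infty$ as $f\to\Sigma$. Hence $|\det DT|\ge2$ at all regular points of some neighborhood of $\Sigma$. Let $E$ be the set of points whose orbit stays regular and in that neighborhood. By injectivity $\operatorname{vol}(T^kE)\ge2^k\operatorname{vol}(E)$ for all $k$, so $E$ is null. Thus almost every orbit has a regular limit, which is a critical point.

At a regular critical point that is not stable, $DT$ has an eigenvalue larger than one. By the center-stable manifold theorem, the points whose orbit stays in a suitable neighborhood of it form a null set. Countably many such neighborhoods cover these critical points, so almost no orbit converges to one of them. This last step is the argument of Lee et al.\ (2019).\qed

\subsection{Proof of Corollary~\ref{cor:rate} (Convergence rate)}\label{app:rate}

We prove a local bound in a form that also serves for Theorem~\ref{thm:iso}.

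\begin{lemma}\label{lem:rate}
Assume \textup{(A1)--(A3)} and that $X=\log_{m(t)}Y$ satisfies $\bE[X\mid t]=0$. Let $0<\epsilon<\rho_M$. Suppose that there are symmetric forms $H=H(t,Y)$ on $T_{m(t)}M$ with $\bE[H\mid t]\ge c\,g$ and $\bE[|H|^{7/4}\mid t]\le C$ such that
\begin{equation}\label{eq:lin}
\ip{\nabla U_{m(t)}(y)}{\nabla U_Y(y)}\ge-\ip XV+H(V,V),\qquad y=\exp_{m(t)}V,
\end{equation}
whenever $|V|\le\epsilon$ and $(y,Y)\notin\cC$. Then $\int d_M^2(F,m)=O_P(n^{-2/3})$, uniformly over regular critical points with $\sup_td_M(F,m)\le\epsilon$.
\end{lemma}

\begin{proof}
Regard $V=\log_mF$ as a map into $\bR^D$, so that $|V'|\le C(|F'|+|m'|)$. The field $Z=\nabla U_m(F)$ satisfies $\ip{\nabla_tZ}{F'}\ge c|F'|^2-C|m'|^2$. Inserting $Z$ in \eqref{eq:EL} gives
\begin{equation}\label{eq:basic}
c\lambda\int|V'|^2+\frac1n\sum_iH_i(V(t_i),V(t_i))
\le C\lambda\int|m'|^2+\frac1n\sum_i\ip{X_i}{V(t_i)}.
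\end{equation}

Extend $H_i$ to $\bR^D$ by the identity on the normal space. Partition $\cX$ into equal cells $B$ of length $\tau\sim\beta h$, where $\beta>0$ is fixed. By the von Bahr--Esseen inequality, outside an event of probability $O(\tau^{-1}(n\tau)^{-3/4})=O(n^{-1/6})$, every cell satisfies
\[
\sum_{t_i\in B}H_i\ge cn\tau\,\mathrm{Id},\qquad\sum_{t_i\in B}|H_i|\le Cn\tau,
\]
with $c,C$ independent of $\beta$. The squared oscillation of $V$ on $B$ is at most $\tau\int_B|V'|^2$. So the sum on the left of \eqref{eq:basic} is at least $c\int|V|^2-C\tau^2\int|V'|^2$. For small $\beta$ the left side is therefore at least $c\|V\|_\lambda^2$, where $\|V\|_\lambda^2=\int|V|^2+\lambda\int|V'|^2$.

Point evaluations have squared norm at most $C/h$ for this Hilbert norm. The last term of \eqref{eq:basic} is an average of independent centered functionals, so its squared dual norm has expectation at most $C/(nh)$. Hence $\|V\|_\lambda^2=O_P(\lambda+(nh)^{-1})=O_P(n^{-2/3})$.
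\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $\delta$ from Theorem~\ref{thm:main} with $c_0=c_p/2$, $C_0=2C_p$ and $\varepsilon=\rho_M/8$. Put $r_*=\min\{\delta/3,\rho_M/8\}$. Condition (i) holds with probability tending to one by Bernstein's inequality. Condition (ii) holds for large $n$ because $m$ is uniformly continuous. Theorems~\ref{thm:main} and~\ref{thm:gd} give the first assertion, together with $\sup_td_M(\hat F_n,m)\le\rho_M/2$. For $\epsilon=\rho_M/2$, strong convexity of $U_Y$ gives \eqref{eq:lin} with $H=c\,g$. Finally $\bE[X\mid t]=0$ is the first-order condition for the Fr\'echet mean, so Lemma~\ref{lem:rate} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bad} (Topological obstruction)}\label{app:bad}

(a) Let $\gamma$ be a shortest constant-speed loop in the class, of length $\ell$. Consider the compact set $\mathcal K=\{\Phi\le\diam(M)^2+\lambda\ell^2\}$. The largest design gap is $O_P(\log n/n)=o_P(\lambda)$. So with probability tending to one, $d_M(f_i,f_{i+1})<\inj(M)/2$ for all $i$ and all $f\in\mathcal K$. The homotopy class of the interpolant is then locally constant on $\mathcal K$. The part of $\mathcal K$ in the given class is compact, and it contains $(\gamma(t_i))_i$. A minimizer of $\Phi$ over this part is a local minimizer on $M^n$.

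(b) Let $\tilde o$ be a lift of $o$ to the universal cover, and let $\tilde o'$ be a nearest other lift, at distance $\ell$. Let $\gamma$ be a minimizing unit-speed geodesic from $\tilde o$ to $\tilde o'$. Put $k=nh$. For $A\subset\{1,\dots,n\}$ let $v^A$ minimize
\[
\mathcal Q_A(v)=\sum_i(v_i-\ell\mathbf 1_A(i))^2+k^2\sum_i(v_{i+1}-v_i)^2.
\]
Then $v^A$ is the convolution of the evenly reflected sequence $\ell\mathbf 1_A$ with the kernel $\frac{1-\beta}{1+\beta}\beta^{|j|}$, where $\beta\in(0,1)$ solves $k^2(1-\beta)^2=\beta$. Its values lie in $[0,\ell]$, and its increments are $O(1/k)$.

Choose an integer $b\asymp k\log k$ with $\beta^{b/2}<(1-\beta)/2$. Split the indices into $\lfloor n/b\rfloor$ consecutive blocks of length at least $b$, and let $A$ be a union of blocks that omits the first. The kernel centered at any index puts mass at most $(\beta+\beta^{b/2})/(1+\beta)<1/2$ outside the block of that index. Hence $|v_i^A-\ell\mathbf 1_A(i)|<\ell/2$ for all $i$.

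Let $f^A_i$ be the projection of $\gamma(v_i^A)$ to $M$. Any $f$ near $f^A$ has lifts $\tilde f_i$ near $\gamma(v_i^A)$. For large $n$ all the distances in $\Phi(f)$ are realized by these lifts, with $\tilde o$ as the lift of $Y_i$ for $i\notin A$ and $\tilde o'$ for $i\in A$. Let $v_i$ be the distance from $\tilde f_i$ to $\tilde o$. The triangle inequality gives
\[
n\Phi(f)\ge\mathcal Q_A(v)\ge\mathcal Q_A(v^A)=n\Phi(f^A).
\]
So $f^A$ is a local minimizer. Lifting its interpolant from the unique lift of $f_1^A$ within distance $\ell/2$ of $\tilde o$ recovers $A$. We obtain $2^{\lfloor n/b\rfloor-1}$ distinct local minimizers, and $n/b\asymp n^{1/3}/\log n$.

Finally let $A$ consist of every second block. Each $i\notin A$ within distance $k$ of $A$ has $d_M(f_i^A,o)=v_i^A\ge c\ell$. These indices make up a fraction of order $k/b\asymp1/\log n$.\qed

\section{Proofs for Section 5 (Spheres)}

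For $o,y\in S^d$ write $\theta=d_M(y,o)$, and let $\partial_\theta$ be the unit radial field. For a third point $z\ne-y$ write $\rho=d_M(y,z)$ and $w=\rho/\sin\rho\ge1$. Then
\begin{equation}\label{eq:sph}
\partial_\theta U_z=w\,\frac{\ip oz-\cos\theta\cos\rho}{\sin\theta},\qquad
\Delta U_z=1+(d-1)\rho\cot\rho.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:oracle} (Oracle inequality)}\label{app:oracle}

Fix $r$ strictly between $r_0$ and the right side of \eqref{eq:radius}, so that $r<\pi/2$. Put
\[
\omega=\frac{\pi}{2(\pi-r)},\qquad\varphi=\sin\bigl(\omega(\theta-r)_+\bigr).
\]
Condition \eqref{eq:radius} gives $\omega^2d<\kappa\le d-1$. On $\{\theta\ge r\}$ we have $\varphi=\cos(\omega(\pi-\theta))$, which is smooth in $(y,o)$ there, also at $y=-o$. The factor $\varphi$ will switch off the destabilizing variations near the regression function.

\begin{lemma}\label{lem:cert}
Let $d_M(z,o)\le r_0$ and $y\ne-z$.
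\begin{enumerate}
\item If $\theta>r$, then $\Hess\varphi\ge-\omega^2\varphi\,g$.
\item If $\theta>r$, then $d\,\ip{\nabla\varphi}{\nabla U_z}-\varphi\Delta U_z\ge\omega^2d\,(\cos r_0-\cos r)$.
\item If $\theta\le\pi/2$, then $\sin\theta\,\partial_\theta U_z\ge\frac12\cos r_0\sin^2\theta-\cos\theta\,\ip{\log_oz}{y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $(0,\pi)$ the function $\chi(x)=x\cot x$ equals $1-\sum_{j\ge1}b_jx^{2j}$ with all $b_j>0$. By continuity we may assume $0<\theta<\pi$.

(a) The radial eigenvalue is $-\omega^2\varphi$. With $s=\pi-\theta$, the other eigenvalue is $\varphi'\cot\theta=-\omega\sin(\omega s)\cot s$. It is at least $-\omega^2\cos(\omega s)$ because $\chi(s)\le\chi(\omega s)$.

(b) By \eqref{eq:sph}, the left side divided by $w$ is
\[
d\,\frac{\varphi'}{\sin\theta}(\ip oz-\cos r)
+\Bigl[d\,\frac{\varphi'\cos r}{\sin\theta}
-\bigl(d\,\varphi'\cot\theta+(d-1)\varphi\bigr)\cos\rho-\varphi\frac{\sin\rho}{\rho}\Bigr].
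\]
Since $\varphi'/\sin\theta=\omega\sin(\omega s)/\sin s\ge\omega^2$, it suffices to show that the bracket is nonnegative. By (a) the coefficient of $-\cos\rho$ is nonnegative, so the bracket increases with $\rho$. We have $\rho\ge x:=\theta-r$ and $\cos r-\cos\theta\cos x=\sin\theta\sin x$. At $\rho=x$ the bracket therefore equals
\[
\varphi\,\frac{\sin x}{x}\bigl\{d\,\chi(\omega x)-(d-1)\chi(x)-1\bigr\}
=\varphi\,\frac{\sin x}{x}\sum_{j\ge1}b_jx^{2j}(d-1-\omega^{2j}d)\ge0.
\]

(c) Write $y=o\cos\theta+e\sin\theta$, $\alpha=\ip oz\ge\cos r_0$ and $\beta=\ip ez$. Let $w_0$ be the value of $w$ at $y=o$. Then
\[
\partial_\theta U_z+\cos\theta\,\ip{\log_oz}{e}=w\alpha\sin\theta-(w-w_0)\beta\cos\theta.
\]
Recall that $w$ decreases in $\cos\rho=\alpha\cos\theta+\beta\sin\theta$. If $\beta\le0$, then $w\ge w_0$. So $(w-w_0)\beta$ can be positive only if $\beta>0$ and $\cos\rho<\alpha$. In that case $\beta<\alpha\tan(\theta/2)$, and hence $\beta\cos\theta\le\frac12\alpha\sin\theta$. In all cases the right side is at least $\frac12\alpha\sin\theta$. Multiply by $\sin\theta$.
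\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $f$ be stable. For each edge $ij$, let $\gamma$ and $o$ be minimizing geodesics on $[0,1]$ from $f_i$ to $f_j$ and from $m_i$ to $m_j$. Evaluate $\theta$ and $\varphi$ at the pair $(\gamma(t),o(t))$, and let dots denote $t$-derivatives.

We first choose fields $e_l$ along the edges that agree at the vertices. If there are no cycles, take an orthonormal frame that is parallel along every edge. Otherwise, following Leung (1982), take the tangential projections of the $d+1$ coordinate vectors, for which $\nabla_te_l=-\gamma_l\dot\gamma$. In both cases $\sum_le_l\otimes e_l$ is the identity of the tangent space, and
\[
\sum_l\bigl(|\nabla_t(\varphi e_l)|^2-\varphi^2\ip{R(e_l,\dot\gamma)\dot\gamma}{e_l}\bigr)
=d\,\dot\varphi^2-\kappa\varphi^2|\dot\gamma|^2.
\]
Let $Z=d\,\varphi\nabla\varphi+\epsilon\sin\theta\,\partial_\theta$, which is Lipschitz in $(y,o)$. Sum \eqref{eq:ST} over $V=\varphi e_l$ and subtract \eqref{eq:EL} with $V=Z$:
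\begin{equation}\label{eq:cert}
0\le\lambda\sum_{i<j}w_{ij}\int_0^1\bigl(d\,\dot\varphi^2-\kappa\varphi^2|\dot\gamma|^2-\ip{\nabla_tZ}{\dot\gamma}\bigr)
+\frac1n\sum_i\bigl(\varphi^2\Delta U_{Y_i}-\ip Z{\nabla U_{Y_i}}\bigr)(f_i).
\end{equation}

Consider an edge. On $\{\theta>r\}$ we have $\dot\varphi=\ip{\nabla\varphi}{\dot\gamma}+O(|\dot o|)$, and the two terms $d\,\ip{\nabla\varphi}{\dot\gamma}^2$ cancel. On $\{\theta\le r\}$ the derivatives of $\varphi$ and $\varphi\nabla\varphi$ vanish almost everywhere. By Lemma~\ref{lem:cert}(a) the integrand is at most
\[
-\bigl\{(\kappa-\omega^2d)\varphi^2+\epsilon\cos\theta\bigr\}|\dot\gamma|^2+C|\dot\gamma||\dot o|+C|\dot o|^2.
\]
Since $r<\pi/2$, the braces have a positive lower bound when $\epsilon>0$ is small. The edge terms in \eqref{eq:cert} thus sum to at most $-c\lambda J(f)+C\lambda J(m)$.

At a vertex put $\theta_i=d_M(f_i,m_i)$, $X_i=\log_{m_i}Y_i$ and $V_i=(\cos\theta_i)_+(f_i-m_i)$. By Lemma~\ref{lem:cert}(b) the vertex term is at most $-c\varphi-\epsilon\sin\theta\,\partial_\theta U_{Y_i}$, with $c$ independent of $\epsilon$. If $\theta_i\ge\pi/2$, this is below a negative constant when $\epsilon$ is small. If $\theta_i\le\pi/2$, we use Lemma~\ref{lem:cert}(c). In both cases the vertex term is at most $-c\theta_i^2+\epsilon\ip{X_i}{V_i}$. With $\mathcal E=n^{-1}\sum_i\theta_i^2+\lambda J(f)$, we have shown that
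\[
c\,\mathcal E\le C\lambda J(m)+\frac\epsilon n\sum_i\ip{X_i}{V_i}.
\]

Let $S=(\mathrm{Id}+n\lambda L)^{-1}$ and $\Xi=n^{-1}\sum_{i,j}S_{ij}\ip{X_i}{X_j}$. The vector $V_i$ is a Lipschitz function of $(f_i,m_i)$, and $|V_i|\le\theta_i$. By Cauchy--Schwarz,
\[
\Bigl(\frac1n\sum_i\ip{X_i}{V_i}\Bigr)^2
\le\Xi\Bigl(\frac1n\sum_i|V_i|^2+\lambda\sum_{i<j}w_{ij}|V_i-V_j|^2\Bigr)
\le C\,\Xi\,(\mathcal E+\lambda J(m)).
\]
Hence $\mathcal E\le C(\lambda J(m)+\Xi)$ for every stable $f$. The $X_i$ are independent and centered, so $\bE\,\Xi\le\sigma^2\tr S/n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sphere} (Explicit noise radius)}\label{app:sphere}

Partition $[0,1]$ into intervals with lengths in $[h,2h]$. If $t_i$ lies in an interval containing $N$ design points, then
\[
S_{ii}=\sup_{v\in H^1}\frac{v(t_i)^2}{\sum_jv(t_j)^2+n\lambda\int v'^2}\le\frac2N+\frac4{nh}.
\]
So $\tr S\le6/h$. Also $J(m)\le\int|m'|^2$. Theorem~\ref{thm:oracle}, applied conditionally on the design, gives $n^{-1}\sum_i\theta_i^2=O_P(n^{-2/3})$ and $\int|F'|^2=O_P(1)$, uniformly over stable points.

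With probability tending to one, every interval $B$ of the partition contains at least $c_pnh/2$ design points. Then $\theta=d_M(F,m)$ satisfies
\[
\sum_Bh\sup_B\theta^2\le C\Bigl(\frac1n\sum_i\theta_i^2+\lambda\int\theta'^2\Bigr)=O_P(n^{-2/3}).
\]
This gives the rate, and it shows that $\sup_t\theta=o_P(1)$. Since $r_0<\pi/2=\rho_M$ and $h\int|F'|^2=o_P(1)$, Lemma~\ref{lem:unique} gives uniqueness. Theorem~\ref{thm:gd} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:iso} (Noise of any size)}\label{app:iso}

Let $Q_o$ have density $q(d_M(\cdot,o))$, and write $U=\int U_z\,dQ_o(z)=u(\theta)$. This function is $C^2$, as noted in the proof of Lemma~\ref{lem:blow}.

\begin{lemma}\label{lem:u}
We have $u'>0$ on $(0,\pi)$, $\Hess U(o)>0$ and $\Hess U(-o)<0$. If $d=2$, then $\Delta U\le2u'/\sin\theta$ for $\pi/2<\theta<\pi$.
\end{lemma}

\begin{proof}
The density is a constant plus a nonzero mixture of indicators of caps $B$ about $o$ with radii $b\in(0,\pi)$. The constant adds a constant to $U$. So it suffices to treat $U(y)=\int_B\frac12\rho^2\,dz$.

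On $\partial B$ we have $\cos\rho=\cos\theta\cos b+\sin\theta\sin b\cos\beta$, where $\beta$ is the angle at $o$ between $y$ and $z$. Rotating the cap instead of $y$ gives the first formula below, and the divergence theorem gives the second:
\[
u'=-\int_{\partial B}\tfrac12\rho^2\cos\beta,\qquad
\Delta U=\int_{\partial B}w\,(\cos\theta\sin b-\sin\theta\cos b\cos\beta).
\]
As $\rho$ decreases strictly in $\cos\beta$, we have $u'>0$. The second formula is positive at $\theta=0$ and negative at $\theta=\pi$. At these two points the Hessian is a multiple of $g$.

Let $d=2$ and $\theta>\pi/2$. If $b\ge\pi/2$, then $\Delta U\le0$ because $\int_{\partial B}w\cos\beta\le0$. If $b<\pi/2$, integration by parts in $\beta$ gives
\[
\frac{2u'}{\sin\theta}=2\sin^2b\int_0^{2\pi}w\sin^2\beta\,d\beta\ge2\pi\sin^2b\ge\operatorname{area}(B).
\]
Reflection in the plane $y^\perp$ maps $B\cap\{\rho<\pi/2\}$ into $B$ and replaces $\rho$ by $\pi-\rho$. We have $\rho\cot\rho+(\pi-\rho)\cot(\pi-\rho)\le0$, and $\rho\cot\rho\le0$ at the unpaired points. Hence $\Delta U=\int_B(1+\rho\cot\rho)\le\operatorname{area}(B)$.
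\end{proof}

\begin{lemma}\label{lem:isoL}
For constant $a>0$, the only entire stable trajectory of $(a,U)$ is $F\equiv o$.
\end{lemma}

\begin{proof}
The angular momenta $\ip{F'}{X_\xi}$, $\xi\in\mathfrak{so}(d)$, are conserved. Suppose first that they all vanish. If $F(t_1)\ne\pm o$, choose $\xi$ with $X_\xi(F(t_1))\ne0$. This field vanishes at $\pm o$, so by Lemma~\ref{lem:routh}(c) the curve never meets $\pm o$. Then $\theta''=au'(\theta)>0$ on $\bR$, which is impossible for a bounded function. So $F\equiv o$ or $F\equiv-o$. The second curve violates \eqref{eq:I} because $\Hess U(-o)<0$.

For $d\ge3$ the algebra $\mathfrak{so}(d)$ is spanned by commutators, so the momenta vanish by Lemma~\ref{lem:routh}(a). There remains the case $d=2$ with momentum $\mu\ne0$. Then $\sin\theta\ge|\mu|/\sup|F'|$, and
\[
\theta''=au'(\theta)-v'(\theta),\qquad v=\frac{\mu^2}{2\sin^2\theta}.
\]
The component of $F'$ tangent to the orbit has length $|\mu|/\sin\theta$. Lemma~\ref{lem:routh}(b) with $G=\theta$ therefore reads
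\[
0\le\int\Bigl\{\psi'^2+\psi^2\Bigl(au''-(1+3\cot^2\theta)\frac{\mu^2}{\sin^2\theta}\Bigr)\Bigr\}
=\int\bigl\{\psi'^2+\psi^2(au''-v'')\bigr\}.
\]
The function $\theta'$ is a bounded solution of the Jacobi equation of this scalar form. By the proof of Lemma~\ref{lem:routh}(c), it vanishes nowhere or everywhere. So $\theta$ is monotone and has a limit $\theta_*\in(0,\pi)$ as $t\to\infty$. At $\theta_*$ the equation forces $au'=v'$, and test functions supported far out force $au''\ge v''$. Since $u'>0$, we get $\theta_*>\pi/2$. At $\theta_*$ we thus have
\[
\Delta U=u''+u'\cot\theta\ge u'\Bigl(\frac{v''}{v'}+\cot\theta\Bigr)
=u'\,\frac{1+\cos^2\theta}{\sin\theta\,|\cos\theta|}>\frac{2u'}{\sin\theta}.
\]
This contradicts Lemma~\ref{lem:u}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $\nu_{n,s}$ be the blow-up measure at $s$, and let $G$ be a compactly supported Lipschitz function on $\bR\times S^d$. Apply Bernstein's inequality on a polynomially fine grid of base points, and use the uniform continuity of $p$, $m$ and $q$. This shows that almost surely
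\[
\sup_s\Bigl|\int G\,d\nu_{n,s}-p(s)\iint G\,dt\,dQ_{m(s)}\Bigr|\to0.
\]
Work on the event where this holds for a countable dense family of $G$. Suppose that along a subsequence there were stable $F_n$ and points $s_n\to s$ with $d_M(F_n(s_n),m(s_n))\ge\epsilon$. By Lemmas~\ref{lem:blow} and~\ref{lem:isoL}, a subsequence of the blow-ups would converge to the constant $m(s)$, a contradiction. This proves uniform consistency.

For the rate we verify the hypotheses of Lemma~\ref{lem:rate}. Isotropy gives $\bE[X\mid t]=0$. Let $\varsigma=d_M(Y,-m(t))$ and $H_0=\Hess U_Y(m(t))$. In the notation of \eqref{eq:lin}, put
\[
e_\epsilon=\sup_{0<|V|\le\epsilon}|V|^{-2}\bigl|\ip{\nabla U_{m(t)}(y)}{\nabla U_Y(y)}+\ip XV-H_0(V,V)\bigr|.
\]
Then $|H_0|+e_\epsilon\le C/\varsigma$. For $|V|\le\varsigma/2$ this follows from the bound on the Hessian, and for $|V|>\varsigma/2$ from the boundedness of the gradient. Also $e_\epsilon\to0$ as $\epsilon\to0$ whenever $\varsigma>0$. Since $q$ is bounded and $d\ge2$, we have $\bE\varsigma^{-7/4}<\infty$. The law of $e_\epsilon$ does not depend on $t$, and $\bE[H_0\mid t]\ge c\,g$ by Lemma~\ref{lem:u}. By dominated convergence, $H=H_0-e_\epsilon g$ satisfies the hypotheses for a small fixed $\epsilon$.
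\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Afsari, B., Tron, R. and Vidal, R. (2013). On the convergence of gradient descent for finding the Riemannian center of mass. \emph{SIAM J. Control Optim.} 51.

Chen, Q. (2000). Stability and constant boundary-value problems of harmonic maps with potential. \emph{J. Austral. Math. Soc. Ser. A} 68.

Chen, X. (2026). Harmonic map regression: rate-optimal nonparametric estimation on manifolds with topological recovery. arXiv:2604.09513.

Contreras, G. and Iturriaga, R. (1999). Convex Hamiltonians without conjugate points. \emph{Ergodic Theory Dynam. Systems} 19.

Crittenden, R. (1962). Minimum and conjugate points in symmetric spaces. \emph{Canad. J. Math.} 14.

Fardoun, A. and Ratto, A. (1997). Harmonic maps with potential. \emph{Calc. Var. Partial Differential Equations} 5.

Helgason, S. (1978). \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press.

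Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48.

Le, H. and Barden, D. (2014). On the measure of the cut locus of a Fr\'echet mean. \emph{Bull. Lond. Math. Soc.} 46.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176.

Leung, P.-F. (1982). On the stability of harmonic maps. In \emph{Harmonic Maps}, Lecture Notes in Math. 949. Springer.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16.

Markdahl, J. (2021). Synchronization on Riemannian manifolds: multiply connected implies multistable. \emph{IEEE Trans. Automat. Control} 66.

Markdahl, J., Thunberg, J. and Gon\c{c}alves, J. (2018). Almost global consensus on the $n$-sphere. \emph{IEEE Trans. Automat. Control} 63.

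McRae, A. D. and Boumal, N. (2024). Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. \emph{SIAM J. Optim.} 34.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

Wahba, G. (1990). \emph{Spline Models for Observational Data}. SIAM.

Zhou, Y. and Uribe, C. A. (2026). Proximal DCA for Fr\'echet regression on Riemannian manifolds with bounded curvature. arXiv:2605.23097.

\endgroup
\end{document}
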